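\documentclass[final,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Inverse Power Flow on Resistive--Inductive Trees:
A Short Proof by Entrywise Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the exact identification theorem of Yuan, Low, Ardakanian and Tomlin. The theorem concerns a radial network with resistive and inductive lines, no shunt elements, and hidden nodes of degree at least three. It states that the admittance matrix can be computed from its exact Kron reduction, up to the numbering of the hidden nodes. We observe that every entry of the full impedance matrix is the minimum of four entries of its measured block. The admittance matrix is therefore obtained by inverting, taking minima, deleting repeated rows and columns, and inverting again. The proof uses no clique decomposition, sibling test, recursion or theorem on tree metrics. It also applies when the lines are three-phase, with symmetric admittance matrices whose real parts are positive definite.
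\end{abstract}

\begin{IEEEkeywords}
Inverse Power Flow Problem, Kron Reduction, Radial Networks, Impedance Matrix.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{istribution} grids are usually metered at only some of their buses, while estimation and control call for a model of the whole network. The inverse power flow (IPF) problem of Yuan, Low, Ardakanian and Tomlin~\cite{ipf} asks for the admittance matrix $Y$, given voltage and current phasors at the metered buses. If the other buses, called hidden, inject no current, such data reveal the Kron reduction $\bar Y$ of $Y$. The main result of~\cite{ipf} is that $\bar Y$ determines $Y$, including the number of hidden nodes, when the network is a tree with resistive and inductive lines, no shunts, and no hidden node of degree below three.

In this paper we derive that result from one observation. Ground a measured node and inject a unit current at any other node. The voltage rises along the path from the ground to the source and is constant on each branch off that path. Now take a hidden node $h$, and measured nodes $i$ and $j$ in two different branches that lead from $h$ away from the ground. At most one of these branches contains the source. Wherever the source is, then,
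\[
V_h=\min\{V_i,V_j\},
\]
with real and imaginary parts taken separately. So the hidden rows of the impedance matrix are entrywise minima of measured rows, and likewise for columns. This fills in the whole impedance matrix at once, and its inverse displays both the topology and the line admittances.

Section~\ref{sec:related} compares this argument with earlier ones. Section~\ref{sec:hidden} contains the complete proof. Section~\ref{sec:ext} gives an example and two extensions, and Section~\ref{sec:concl} concludes. The separability theorem of~\cite{ipf} is not needed for identification here, but the Appendix proves it as well.

\section{Related Work}\label{sec:related}
The proof in~\cite[Sec.~IV]{ipf} works with admittances. It splits the graph of $\bar Y$ into a forest and cliques, and characterizes nodes with a common hidden neighbor by proportional rows. It then solves for their line admittances, recurses on a smaller network, and reassembles the cliques. Low~\cite{low} extends this approach to three-phase networks under a uniform line assumption.

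The shortest earlier proofs we know of work with impedances. Gernandt and Rohleder~\cite{gr}, for positive weights and measurements at the leaves, compute the distances between leaves from $\bar Y$. They then invoke the theorem that these distances determine a tree~\cite{hy}, \cite[Ch.~7]{ss}. Park \emph{et al.}~\cite{park} and Moffat \emph{et al.}~\cite{moffat} pass effective impedances to the recursive grouping algorithm of Choi \emph{et al.}~\cite{choi}. Cavraro and Kekatos~\cite{ck} build the tree recursively from the level sets of the columns of the resistance matrix.

Each of these proofs contains or cites a combinatorial reconstruction of the tree. Recursive grouping, for instance, needs a test for parents and siblings, a rule for the distances to each new node, and an induction. Our proof shares the passage to impedances and replaces the whole reconstruction by a single identity, \eqref{eq:key} below.

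The ingredients are not new. Lemma~\ref{lem:inv} is the usual quadratic form argument; compare~\cite{ipf,kp}. Lemma~\ref{lem:Z} combines the common-path formula~\cite{kns} with a standard property of Kron reduction~\cite{db}, and the three-phase path formula appears in~\cite{bariya}. Lemma~\ref{lem:min} is the elementary fact behind the correspondence between rooted trees and ultrametrics~\cite[Ch.~7]{ss}. Closest in spirit are Dellacherie, Mart\'inez and San Mart\'in~\cite{dms}, who study an ultrametric matrix by embedding it in a minimal tree matrix. Describing trees by entrywise minima is also familiar from tropical convexity~\cite{ds}. Our contribution is the resulting closed-form inverse of Kron reduction and its use as a proof, which we have not seen elsewhere.

\section{IPF with hidden nodes}\label{sec:hidden}

\subsection{Problem formulation}
We write $A[u,v]$ for an entry of a matrix $A$ and $A[S,S]$ for a principal submatrix. Deleting the first row and column of $A$ gives $A^\circ$. The unit vectors are $e_u$, the all-ones vector is $\mathbf 1$, and the identity matrix is $\mathcal I$. Minima of complex numbers are taken in each part separately:
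\[
\min\nolimits_k a_k:=\min\nolimits_k \re a_k+\mathbf i\,\min\nolimits_k \im a_k .
\]

The network is a graph $\mathcal G=(\mathcal N,\mathcal E)$ on $\mathcal N=\{1,\dots,N\}$. The nodes in $\mathcal M=\{1,\dots,M\}$, $M\ge2$, are \emph{measured}, and those in $\mathcal H=\mathcal N\setminus\mathcal M$ are \emph{hidden}. Line $\ell$ has admittance $y_\ell\neq0$ and impedance $z_\ell=y_\ell^{-1}$.

\begin{assumption}\label{ass:net}
The network has the following properties.
\begin{itemize}
\item[\ref{ass:net}.1] $\mathcal G$ is a tree without shunt elements, so that
\begin{equation}\label{eq:Y}
Y=\sum_{\ell=\{u,w\}\in\mathcal E}y_\ell\,(e_u-e_w)(e_u-e_w)^T .
\end{equation}
\item[\ref{ass:net}.2] Each line has $\re y_\ell\ge0$ and $\im y_\ell\le0$. Equivalently, $\re z_\ell\ge0$ and $\im z_\ell\ge0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:deg}
At least three lines meet at each hidden node.
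\end{assumption}

Both are contained in Assumptions 1--3 of~\cite{ipf}. Measured nodes may have any degree, hidden nodes may be adjacent, and a line may be purely resistive or purely inductive. Under Assumption~\ref{ass:deg} all leaves are measured, so the condition $M\ge2$ excludes only the network with one node.

\subsection{Kron reduction and the impedance matrix $Z$}

\begin{lemma}\label{lem:inv}
Under Assumption~\ref{ass:net}, $Y[S,S]$ is invertible for every nonempty $S\subsetneq\mathcal N$.
\end{lemma}
\begin{IEEEproof}
Extend a null vector of $Y[S,S]$ by zeros to $x\in\mathbb C^N$. Then
\[
0=x^HYx=\sum_{\ell=\{u,w\}\in\mathcal E}y_\ell\,|x_u-x_w|^2 .
\]
Since $\re y_\ell-\im y_\ell>0$ on every line and $\mathcal G$ is connected, $x$ is constant. It vanishes outside $S$, so $x=0$.
\end{IEEEproof}

Partition $Y$ into blocks $Y_{11},Y_{12},Y_{21},Y_{22}$ according to $(\mathcal M,\mathcal H)$. By Lemma~\ref{lem:inv} the \emph{Kron reduction}
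\[
\bar Y:=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}
\]
exists; we set $\bar Y=Y$ if $\mathcal H$ is empty. Eliminating the hidden voltages shows that
\begin{equation}\label{eq:kron}
YV=I \ \text{ and }\ I_{\mathcal H}=0\quad\Longrightarrow\quad \bar YV_{\mathcal M}=I_{\mathcal M}.
\end{equation}
Thus, when hidden nodes inject no current, $\bar Y$ is known once the observed vectors $V_{\mathcal M}$ span $\mathbb C^M$. The problem is to compute $Y$ from $\bar Y$.

Root the tree at node $1$ and let $P_u$ be the set of lines on the path from $1$ to $u$. Define the symmetric matrices
\begin{equation}\label{eq:Z}
Z[u,v]:=\sum_{\ell\in P_u\cap P_v}z_\ell ,\qquad \bar Z:=Z[\mathcal M,\mathcal M].
\end{equation}
Their first rows and columns are zero.

\begin{lemma}\label{lem:Z}
Under Assumption~\ref{ass:net}, $Y^\circ Z^\circ=\mathcal I$ and $\bar Y^\circ\bar Z^\circ=\mathcal I$. In particular, the rows of $Z$ are pairwise distinct.
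\end{lemma}
\begin{IEEEproof}
Let $V$ be column $v$ of $Z$. If line $\ell$ joins $u$ to its parent $w$, then $P_u=P_w\cup\{\ell\}$. Hence $y_\ell(V_u-V_w)$ is $1$ if $\ell\in P_v$ and $0$ otherwise. By~\eqref{eq:Y}, $YV$ telescopes along $P_v$ to $e_v-e_1$. If $v$ is measured, \eqref{eq:kron} gives $\bar YV_{\mathcal M}=e_v-e_1$ as well. Since $V_1=0$, both identities follow. Finally, the first row of $Z$ is zero and the others are linearly independent.
\end{IEEEproof}

\subsection{Radial networks: identification by minima}
Let $i\wedge j$ be the last common node of the paths from the root to $i$ and to $j$. Thus $P_{i\wedge j}=P_i\cap P_j$.

\begin{lemma}\label{lem:min}
Suppose Assumptions~\ref{ass:net} and~\ref{ass:deg} hold.
\begin{itemize}
\item[1.] $Z[i\wedge j,v]=\min\{Z[i,v],Z[j,v]\}$ for all nodes $i,j,v$.
\item[2.] Every node equals $i\wedge j$ for some measured $i$ and $j$.
\end{itemize}
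\end{lemma}
\begin{IEEEproof}
The sets $P_i\cap P_v$ and $P_j\cap P_v$ are initial segments of the path $P_v$. Their intersection $P_{i\wedge j}\cap P_v$ is therefore the shorter of the two. By Assumption~\ref{ass:net}.2, the sum of $z_\ell$ over the shorter segment is the minimum of the two sums. This proves the first assertion.

A measured node $i$ equals $i\wedge i$. A hidden node has at least two children. It equals $i\wedge j$ for leaves $i$ and $j$ in the subtrees of two different children, and leaves are measured.
\end{IEEEproof}

We do not know which pairs $(i,j)$ give which nodes, and we do not need to. Algorithm~\ref{alg:main} takes all pairs and discards the repetitions.

\begin{algorithm}[htbp]
\caption{Identification by Minima}\label{alg:main}
\textbf{Input:} the Kron reduction $\bar Y$. \quad \textbf{Output:} $\hat Y$.
\begin{algorithmic}[1]
\State Border $(\bar Y^\circ)^{-1}$ with a zero first row and column to get $\bar Z$.
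\State List the pairs $(i,j)$ with $1\le i\le j\le M$, starting with $(1,1),\dots,(M,M)$. Let $W$ be the matrix whose entry in row $(i,j)$ and column $(p,q)$ is
\[
\min\{\bar Z[i,p],\ \bar Z[j,p],\ \bar Z[i,q],\ \bar Z[j,q]\}.
\]
\State Delete all rows of $W$ that repeat an earlier row, and the columns with the same indices, to get $\hat Z$.
\State Border $(\hat Z^\circ)^{-1}$ with a first row and column that make all row and column sums zero, to get $\hat Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact identification]\label{thm:main}
Under Assumptions~\ref{ass:net} and~\ref{ass:deg}, Algorithm~\ref{alg:main} returns $Y$, up to the numbering of the hidden nodes. In particular, $\bar Y$ determines the number of hidden nodes, the tree, and all line admittances.
\end{theorem}
\begin{IEEEproof}
Step 1 produces the matrix $\bar Z$ of~\eqref{eq:Z}, by Lemma~\ref{lem:Z}. By Lemma~\ref{lem:min}.1 and the symmetry of $Z$,
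\begin{align}
W[(i,j),(p,q)]&=\min\{Z[i\wedge j,\,p],\ Z[i\wedge j,\,q]\}\nonumber\\
&=Z[i\wedge j,\ p\wedge q].\label{eq:key}
\end{align}
So $W$ is $Z$ with some indices repeated, and by Lemma~\ref{lem:min}.2 no index is missing. Since the rows of $Z$ are distinct, Step 3 keeps exactly one pair for each node, and it keeps $(i,i)$ for the measured node $i$. Hence $\hat Z=Z$ after renumbering the hidden nodes. Then $\hat Y^\circ=Y^\circ$ by Lemma~\ref{lem:Z}, and $\hat Y=Y$ because both have zero row and column sums.
\end{IEEEproof}

\begin{remark}
It is not necessary to form all of $W$. Each column is the minimum of two of the first $M$ columns, so repetitions can be found by sorting the rows on their first $M$ entries. Counting degrees gives $N\le2M-2$. Thus $O(M^3\log M)$ arithmetic operations and comparisons suffice.
\end{remark}

\section{Example and Extensions}\label{sec:ext}

\subsection{An eight-bus network}
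Take the topology of the last example in~\cite[Sec.~V]{ipf}, with hidden nodes $6,7,8$. Give its lines the impedances $z_{16}=z_{67}=1$, $z_{27}=z_{68}=2$, $z_{37}=z_{48}=3$ and $z_{58}=4$. Step 1 yields the upper left block of
\[
\hat Z^\circ=\left[\begin{array}{cccc|ccc}
4&2&1&1&2&1&1\\
2&5&1&1&2&1&1\\
1&1&6&3&1&1&3\\
1&1&3&7&1&1&3\\ \hline
2&2&1&1&2&1&1\\
1&1&1&1&1&1&1\\
1&1&3&3&1&1&3
\end{array}\right],
\]
indexed by nodes $2,\dots,5$. Steps 2 and 3 add the other rows and columns, from the pairs $(2,3)$, $(2,4)$ and $(4,5)$. The inverse is
\[
\hat Y^\circ=\frac1{12}\left[\begin{smallmatrix}
6&0&0&0&-6&0&0\\
0&4&0&0&-4&0&0\\
0&0&4&0&0&0&-4\\
0&0&0&3&0&0&-3\\
-6&-4&0&0&22&-12&0\\
0&0&0&0&-12&30&-6\\
0&0&-4&-3&0&-6&13
\end{smallmatrix}\right],
\]
which is $Y^\circ$ with the hidden nodes in the order $7,6,8$. Node $6$ takes a second round of recursion in~\cite{ipf}. Here it appears together with the others.

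\subsection{Hidden nodes of small degree}
The next statement is noted in~\cite[Sec.~V]{ipf}; see also~\cite{ck}.

\begin{corollary}
Under Assumption~\ref{ass:net} alone, Algorithm~\ref{alg:main} returns a network with Kron reduction $\bar Y$ that satisfies Assumptions~\ref{ass:net} and~\ref{ass:deg}. No network that satisfies Assumption~\ref{ass:net} and has Kron reduction $\bar Y$ has fewer nodes.
\end{corollary}
\begin{IEEEproof}
Start from any network that satisfies Assumption~\ref{ass:net} and reduces to $\bar Y$. As long as possible, delete a hidden leaf, or replace a hidden node of degree two and its lines by one line with the sum of their impedances. Each move removes a node and preserves Assumption~\ref{ass:net} and $\bar Z$. It preserves $\bar Y$ too, since $\bar Y^\circ=(\bar Z^\circ)^{-1}$, $\bar Y$ is symmetric, and $\bar Y\mathbf 1=0$ by~\eqref{eq:kron}. The final network satisfies Assumption~\ref{ass:deg}, so by Theorem~\ref{thm:main} it is the output.
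\end{IEEEproof}

\subsection{Three-phase networks}
In the model of~\cite{low}, each $y_\ell$ is a $3\times3$ complex symmetric matrix with $\re y_\ell\succ0$. Read entries, rows and columns above as $3\times3$ blocks, block rows and block columns. Define the minimum of a list of blocks to be the first one whose trace has the least real part.

\begin{corollary}
In this model, under Assumptions~\ref{ass:net}.1 and~\ref{ass:deg}, Algorithm~\ref{alg:main} returns $Y$ up to the numbering of the hidden nodes. No uniform line assumption is needed.
\end{corollary}
\begin{IEEEproof}
Assumption~\ref{ass:net}.2 was used twice in proving Theorem~\ref{thm:main}. In Lemma~\ref{lem:inv}, use instead that
\[
\re(c^Hy_\ell c)=c^H(\re y_\ell)c>0\qquad\text{for } c\neq0 .
\]
This also shows that $z_\ell=y_\ell^{-1}$ exists. Putting $c=z_\ell d$ gives $\re(d^Hz_\ell d)>0$ for $d\ne0$, so $\re\tr z_\ell>0$. In Lemma~\ref{lem:min}.1, therefore, either the two segments coincide or the sum over the shorter one has a trace of strictly smaller real part. The remaining steps use only $y_\ell z_\ell=\mathcal I$, $Z[u,v]=Z[v,u]$ and the associativity of the minimum, and they hold for blocks.
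\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
For a shunt-free tree with resistive and inductive lines and hidden nodes of degree at least three, the impedance matrix is generated from its measured block by entrywise minima. This gives the identification theorem of~\cite{ipf} and an explicit algorithm in a few lines. We have assumed that $\bar Y$ is exact. With noisy data the equality test in Step 3 would have to be replaced by a tolerance, which we have not analyzed.

\appendix
We prove the separability theorem~\cite[Thm.~1]{ipf} from Lemma~\ref{lem:inv} alone. Let $\mathcal G_1$ be the subgraph of $\mathcal G$ induced on $\mathcal M$. Let $\mathcal G_2$ join two measured nodes when the path between them in $\mathcal G$ has interior nodes and all of these are hidden. These are the edges created by removing the hidden nodes one at a time and joining the neighbors of each. Put
\[
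\bar Y_1:=Y_{11}-\diag(Y_{11}\mathbf 1),\qquad \bar Y_2:=\bar Y-\bar Y_1 .
\]
The graph of a symmetric matrix has an edge for each nonzero off-diagonal entry.

\begin{proposition}[Separability]
Under Assumptions~\ref{ass:net} and~\ref{ass:deg}, $\mathcal G_1$ is a forest, and $\mathcal G_2$ is an edge-disjoint union of maximal cliques with at least three nodes each. They are the graphs of $\bar Y_1$ and $\bar Y_2$ respectively, and the graph of $\bar Y$ is their edge-disjoint union.
\end{proposition}
\begin{IEEEproof}
By definition $\mathcal G_1$ is a subgraph of a tree and is the graph of $\bar Y_1$.

For each component $T$ of the subgraph induced on $\mathcal H$, let $C_T$ be the set of its measured neighbors. Then $\mathcal G_2$ is the union of the cliques on the sets $C_T$. Paths in $\mathcal G$ are unique, so these cliques share no edge with each other or with $\mathcal G_1$. Leaving a node of $T$ along three different lines and stopping at the first measured nodes shows that $|C_T|\ge3$. If $k\in\mathcal M\setminus C_T$, the path from $k$ enters $T$ from some $i\in C_T$. This $i$ separates $k$ from the rest of $C_T$, so the clique is maximal.

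For distinct measured nodes $i$ and $j$,
\[
\bar Y_2[i,j]=-\sum_{a,b\in\mathcal H}Y[i,a]\;Y_{22}^{-1}[a,b]\;Y[b,j].
\]
The matrix $Y_{22}$ is block diagonal over the components $T$, so the sum vanishes unless $i,j\in C_T$ for some $T$. In that case only one term remains, in which $a$ and $b$ are the unique neighbors of $i$ and $j$ in $T$. Each nonzero term of the cofactor giving $Y_{22}^{-1}[a,b]$ consists of a path from $a$ to $b$ and a permutation of the remaining hidden nodes. There is just one such path $Q$. With $S$ the set of hidden nodes off $Q$, we get
\[
Y_{22}^{-1}[a,b]=\pm\frac{\det Y[S,S]}{\det Y_{22}}\prod_{\ell\in Q}y_\ell ,
\]
where empty products and determinants equal $1$. This is nonzero by Lemma~\ref{lem:inv}. Hence $\mathcal G_2$ is the graph of $\bar Y_2$, and the last claim follows from $\bar Y=\bar Y_1+\bar Y_2$.
\end{IEEEproof}

\end{document}
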